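# The Optimal Exponent of Intermittent Initial Excitation in Switched MRAC

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how much excitation can be guaranteed to a briefly active subsystem in switched model reference adaptive control (MRAC). The plant has order $n\ge2$ and is matched to one controllable reference model. Let a subsystem be active for a total time $\tau$ in a fixed window. With bounded state and input, no controller can guarantee a degree of intermittent initial excitation (IIE) of the filtered regressor above order $\tau^{2\kappa+3}$. The integer $\kappa$ is given by the controllability indices and equals $\lfloor n/2\rfloor$ for one input. Conversely, there is one continuous reference whose model trajectory attains this exponent for all $\tau$ and all switching signals. A fixed smooth reference cannot guarantee more than order $\tau^{2n+1}$. Depending on the indices, the optimal order is attained exactly or up to logarithmic factors. In the latter case some logarithmic loss is unavoidable for trajectories fixed in advance. The adaptive loop inherits the guarantee given zero initial tracking error, a warm-up interval, and an adaptation gain that is large enough for the given $\tau$.

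## I. INTRODUCTION

A switched system reveals the parameters of a subsystem only while that subsystem is active. When switching is imposed from outside, the active periods may be short, fragmented, and placed where the state is least informative. An adaptive controller must learn from the data that these periods supply.

In [3] and [4], parameter convergence in switched MRAC is obtained under persistence of excitation. In [1] and [2], Patel, Basu Roy and Bhasin store the filter states of each subsystem and require only IIE, which is positivity of a Gram matrix accumulated over the active periods. In [1], this gives exponential convergence without a dwell time. The certified rate depends on the degree of IIE, which is assumed positive but is not estimated. More recent designs likewise rest on finite-window excitation [5] or on rank conditions on the data [6].

The classical source of excitation is a reference with sufficiently many spectral lines [7]. If every nonzero projection of the state is a nonzero sum of $n$ fixed exponentials, the Turán–Nazarov inequality [8] bounds the state Gram matrix on any set of measure $\tau$ from below by a multiple of $\tau^{2n-1}$. Sublevel estimates for smooth nondegenerate curves [9] give the same exponent, which is the best general guarantee known to us. The small-time results in [10] and [11] concern the controllability Gramian, which does not involve choosing a trajectory. In [12], generic Hölder paths are shown to have occupation measures that are well spread in every direction. The coordinates of those paths can be perturbed independently, whereas the coordinates of a plant state are derivatives of one another.

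The present work finds the optimal exponent. Its contributions are:

- A ceiling on excitation for every controller with bounded state and input, together with a limit on the noise sensitivity of every estimator (Theorem 1).
- One reference trajectory that attains the exponent for all switching signals (Theorem 2). For one input, it improves the state Gram exponent from $2n-1$ to $2\lfloor n/2\rfloor+1$. With matched initial states, a warm-up and sufficient gain, IIE is then proved for the adaptive loop (Corollary 1), whereas [1] assumes it.
- An exact criterion for when a trajectory fixed in advance must lose a logarithmic factor (Theorems 2 and 3). For one bounded input, this happens exactly when $n$ is odd.

The construction borrows local nondeterminism [13], Khas'minskii's moment argument [14], and the use of concentration and a net to control all intersections of a random set [15]. Theorem 3 uses a square-function argument in the spirit of [16]. The required versions are proved below.

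***Notations:*** $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_\infty$ is the supremum norm on $[0,1]$. $W^{s,\infty}$ denotes functions with bounded weak derivatives up to order $s$. The letter $C$ denotes positive constants that may change between occurrences. They may depend on the system matrices, the fixed design constants and $s$, but not on $\tau$, the switching signal, the adaptation gain or the direction $c$ under consideration.

## II. PROBLEM FORMULATION AND PRELIMINARIES

### A. System Description

The plant and the reference model are
$$\dot x=A_{\sigma}x+B_{\sigma}u,\qquad \dot x_m=A_mx_m+B_mr,\tag{1}$$
where $x\in\mathbf R^n$, $n\ge2$, $u,r\in\mathbf R^m$, and $A_m$ is Hurwitz. The signal $\sigma$ takes values in $\{1,\dots,M\}$, $M\ge2$, and switches finitely often on bounded intervals.

***Assumption 1:*** $(A_m,B_m)$ is controllable and $B_m$ has rank $m$.

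***Assumption 2:*** For each $i$ there are matrices with $A_i+B_iK_{xi}^T=A_m$ and $B_iK_{ri}^T=B_m$.

In particular, each $K_{ri}$ is invertible. The time unit is chosen so that the learning window is $[0,1]$. The system starts at $t_0<0$, and $[t_0,0]$ is the warm-up interval. Let $\mathfrak I_i$ be the indicator of $\sigma=i$, and let $\tau_i=\int_0^1\mathfrak I_i\,dt$.

### B. Adaptive Control Law and Memory

The memory in [1] freezes the filters of a subsystem while it is inactive. Up to a Kronecker factor $I_m$, the two filter layers are
$$\dot x_{fi}=\mathfrak I_i(x-k_fx_{fi}),\qquad \dot Q_i=\mathfrak I_i(x_{fi}x_{fi}^T-k_sQ_i),\tag{2}$$
with $k_f,k_s>0$ and zero initial values.

The control is $u=\hat K_{x\sigma}^Tx+K_{r\sigma}^Tr$. Put $e=x-x_m$ and $\tilde K_i=\hat K_{xi}-K_{xi}$, and fix $P>0$ with $A_m^TP+PA_m<0$. With a scalar adaptation gain $g>0$, the error system is
$$\dot e=A_me+B_\sigma\tilde K_\sigma^Tx,\qquad \dot{\tilde K}_i=-g\big(\mathfrak I_i\,xe^TPB_i+H_i\tilde K_i\big).\tag{3}$$
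The tracking term is written with the sign that cancels the cross term in the Lyapunov derivative. The matrix $H_i\ge0$ is a positive combination of $x_{fi}x_{fi}^T$, $Q_i$ and, for $t\ge1$, the stored matrix $Q_i(1)$.

### C. Objective

Define
$$\mu_i=\lambda_{\min}\int_{t_0}^1\mathfrak I_i\,xx^Tdt,\qquad \gamma_i=\lambda_{\min}\int_{t_0}^1\mathfrak I_i\,x_{fi}x_{fi}^Tdt.\tag{4}$$
Here $\gamma_i$ is the degree of IIE in [1], and $\mu_i$ is its unfiltered counterpart. By (2),
$$e^{-k_s(1-t_0)}\gamma_i\le\lambda_{\min}(Q_i(1))\le\gamma_i.$$
The gain condition in [1, Theorem 1] bounds the rate parameter by a design gain times $\lambda_{\min}(Q_i(1))$. The objective is to find the largest $\mu_i$ and $\gamma_i$ that can be guaranteed from $\tau_i\ge\tau$ alone.

### D. Preliminary Definitions

By Brunovský's theorem [17], there are coordinates $z=Sx_m$ whose entries are $y_j^{(a)}$ for $1\le j\le m$ and $0\le a<\nu_j$. The $\nu_j$ are the controllability indices, and
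$$(y_j^{(\nu_j)})_{j=1}^m=Fx_m+Gr$$
with $G$ invertible. We call $z$ the *jet* of $y$. For an integer $s\ge0$, any outputs $y_j\in C^{\nu_j+s}$ define a model trajectory with $r\in C^s$.

***Definition:*** Fix $s\ge0$. Give the entry $y_j^{(a)}$ the weight $\nu_j-a+s$, and order the entries $z_p$ so that their weights satisfy $w_1\ge\dots\ge w_n\ge1$. The *excitation index* is
$$\kappa=\max\{k\le n-1:\ w_{k+1}\ge k\}\ge1.\tag{5}$$
The problem is *critical* if $\kappa\le n-2$ and $w_{\kappa+2}=\kappa$, and *regular* otherwise. For $0<\tau\le1$, put
$$\tau_*=\begin{cases}\tau&\text{in the regular case,}\\ \tau/(1+\log(1/\tau))^4&\text{in the critical case.}\end{cases}$$

The value $s=0$ corresponds to bounded inputs, and larger $s$ to inputs with $s$ bounded derivatives. For one input,
$$\kappa=\min\{n-1,\lfloor(n+s)/2\rfloor\}.$$

Call $p$ *slow* if $p\le\kappa+1$ and *fast* otherwise. Slow weights are at least $\kappa$. Fast weights are at most $\kappa$, and at most $\kappa-1$ in the regular case. For $c\in\mathbf R^n$ and $0<\rho\le1$, write
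$$[c]_\rho=\max_p|c_p|\rho^{w_p}.$$
Then $[c]_{\rho'}\le(\rho'/\rho)[c]_\rho$ whenever $\rho'\le\rho$.

A *level-$l$ cell* is an interval $[k2^{-l},(k+1)2^{-l}]\subset[0,1]$ with integer $k$. The first lemma is a standard sublevel estimate.

***Lemma 1:*** *For each $d\ge1$ there is $\theta_d>0$ with the following property. Let $\pi$ be a polynomial of degree at most $d$ with $\|\pi\|_\infty=1$, let $\|\varphi\|_{C^d}\le\theta_d$, and let $K\ge1$. Then $\{|\pi+\varphi|\le K2^{-ld}\}$ meets at most $C(d,K)$ level-$l$ cells.*

**Proof:** By compactness, there is $\theta_d>0$ such that $\max_{a\le d}|\pi^{(a)}(t)|\ge3\theta_d$ for all such $\pi$ and all $t\in[0,1]$. These derivatives are uniformly Lipschitz. Hence $[0,1]$ splits into boundedly many intervals, on each of which $|(\pi+\varphi)^{(a)}|\ge\theta_d$ for one fixed $a\le d$.

If $a=0$, the set misses that interval unless $2^{ld}\le K/\theta_d$, in which case the total number of cells is bounded.

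If $a\ge1$, suppose the set contains $a+1$ points of the interval that are pairwise at least $R2^{-l}$ apart, with $R\ge1$. Their divided difference gives $\theta_d/a!\le(a+1)K/R$. This bounds $R$, and hence the number of cells met. ∎

### E. First Layer of the Design: A Rough Pattern

Let $D=2n+s$, and let $\beta$ be the cardinal B-spline of degree $D$ [18]. It belongs to $C^{D-1}$, has integer knots, and is supported on $[0,D+1]$. Between consecutive integers, its integer translates span the polynomials of degree at most $D$.

A *level-$l$ block* is the jet obtained from one output
$$y_j=2^{-l(\nu_j+s)}\beta(2^lt-k),$$
with integer $k$ and support in $[0,1]$, all other outputs being zero. The supports have bounded overlap. Thus any combination $Y$ of level-$l$ blocks with coefficients in $[-1,1]$ satisfies
$$|Y_p^{(a)}|\le C2^{-l(w_p-a)},\qquad 0\le a\le\max(w_p,\kappa).\tag{6}$$

For coefficients $\xi_\Phi\in[-1,1]$, define
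$$W=\sum_{l\ge1}l^{-2}\sum_{\Phi\text{ of level }l}\xi_\Phi\Phi,$$
and let $W^L$ be the sum over $l\le L$. By (6), $W$ is the jet of outputs in $C^{\nu_j+s}$. There is also $C_1\ge1$, independent of the coefficients, such that
$$|c^TW|,\ |c^TW^L|\le C_1[c]_1,\qquad |c^T(W-W^L)|\le C_1[c]_{2^{-L}}.\tag{7}$$
Set $\Lambda=3C_1+1$.

***Lemma 2:*** *There are a constant $C_2$ and a choice of coefficients such that, for every $L\ge1$, every $c\ne0$ and every polynomial $\pi$ of degree at most $D$, the set*
$$\{|\pi+c^TW|\le\Lambda[c]_{2^{-L}}\}\tag{8}$$
*meets at most $C_2L^4$ level-$L$ cells.*

**Proof:** Choose the coefficients independently and uniformly in $[-1,1]$. By scaling, assume $[c]_1=1$. First fix $L,c,\pi$ and put $f=\pi+c^TW$. Call a level-$L$ cell *bad* if it contains a point where
$$|f|\le(2\Lambda+1)[c]_{2^{-L}}.\tag{9}$$
For $t_k=k2^{-L}$, let $\mathcal F_k$ be generated by the coefficients of the blocks not supported in $[t_k,1]$. It determines which of the first $k$ cells are bad. Call a cell *free* if it lies in $[t_k,1]$ and its distance from both endpoints is at least $D$ times its length.

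*Step 1: one free cell.* Let $J$ be a free cell of level $l\le L$ and length $\rho=2^{-l}$. We show that the expected number of bad cells in $J$, given $\mathcal F_k$, is at most $Cl^2$.

All level-$l$ spline translates that are nonzero on $J$ are supported in $[t_k,1]$. They reproduce polynomials on $J$, so their blocks span $\mathbf R^n$ at each point of $J$. Rescaling and compactness give
$$\max_\Phi|c^T\Phi(t)|\ge[c]_\rho/C,\qquad t\in J.$$
By (6), each block also satisfies $|c^T\Phi|+\rho|c^T\dot\Phi|\le C[c]_\rho$. Therefore $J$ splits into boundedly many deterministic intervals $J'$, on each of which one block satisfies $|c^T\Phi|\ge[c]_\rho/C$.

Fix $J'$ and its block $\Phi$, and condition on every coefficient except $\xi=\xi_\Phi$. Write $f=f_0+\xi\varphi$, where $\varphi=l^{-2}c^T\Phi$. The derivative $W_p^{(w_p)}$ is bounded uniformly in the coefficients. Taylor's theorem on $J$ therefore gives
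$$f_0=\pi_0+E,\qquad \deg\pi_0\le D,\qquad |E|+\rho|\dot E|\le C[c]_\rho.$$

On $\Omega=\{t\in J':|f_0|\le|\varphi|\}$ we have $|\pi_0|\le C[c]_\rho$. Since $\pi_0$ has at most $D$ monotone pieces, $\int_\Omega|\dot\pi_0|\le C[c]_\rho$. Let $\psi$ be $-f_0/\varphi$ clipped to $[-1,1]$. Its total variation on $J'$ is at most
$$\int_\Omega\frac{|\dot f_0|+|\dot\varphi|}{|\varphi|}\,dt\le Cl^2.\tag{10}$$

If (9) holds at $t\in J'$, then $|\xi-\psi(t)|\le Cl^22^{l-L}$. For a level-$L$ cell $I$, the probability that (9) holds somewhere in $I\cap J'$ is thus at most
$$\operatorname{osc}_{I\cap J'}\psi+Cl^22^{l-L}.$$
Sum over the $2^{L-l}$ cells in $J$ using (10), and then over $J'$. This proves the claim.

*Step 2: concentration.* The maximal free cells of level at most $L$ cover all but at most $2D$ of the level-$L$ cells in $[t_k,1]$. A maximal free cell of level $l$ has a parent that is not free, so it lies within $(2D+2)2^{-l}$ of an endpoint. There are therefore boundedly many at each level.

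By Step 1, the expected number of bad cells in $[t_k,1]$, given $\mathcal F_k$, is at most $\alpha=CL^3\ge1$.

Let $N$ be the total number of bad cells. Write $\binom Nj$ as a sum over increasing $j$-tuples of cells and condition successively. This gives $\mathbb E\binom Nj\le\alpha^j$. Consequently
$$\mathbb E\Big(1+\frac1{2\alpha}\Big)^N\le2,\qquad \mathbb P(N\ge v)\le2e^{-v/(4\alpha)}.\tag{11}$$

*Step 3: all directions and polynomials.* Note that $2^{-LD}\le[c]_{2^{-L}}\le1$. If $\|\pi\|_\infty\ge2^{LD}$, then on (8),
$$|\pi|/\|\pi\|_\infty\le(C_1+\Lambda)2^{-LD},$$
and Lemma 1 applies for every choice of coefficients.

The remaining pairs $(c,\pi)$ have a net of at most $2^{CL}$ pairs $(c',\pi')$, with $[c']_1=1$ and accuracy
$$C_1[c-c']_1+\|\pi-\pi'\|_\infty\le2^{-LD}.$$
Then $[c]_{2^{-L}}\le2[c']_{2^{-L}}$. By (7), any cell meeting (8) is bad for $(c',\pi')$.

Apply (11) with $v=C_2L^4$ to every net point and every $L$. The total failure probability is at most
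$$\sum_{L\ge1}2^{CL+1}e^{-C_2L/C},$$
which is less than one for large $C_2$. ∎

Fix such a pattern $W$ from now on.

### F. Second Layer of the Design: The Reference Trajectory

The slow coordinates are excited by a polynomial curve. Suppose that $d_j$ of them belong to output $j$. They are then $y_j,\dots,y_j^{(d_j-1)}$. Let $z^0$ be the jet of
$$y_j^0=(d/dt)^{d_1+\dots+d_{j-1}}\,t^\kappa.$$
Its slow entries are the derivatives of $t^\kappa$ of orders $0,\dots,\kappa$, which are linearly independent. All its entries have degree at most $\kappa$. Hence there is $\eta\in(0,1)$ such that
$$[c]_1=1\ \text{ and }\ |c_p|\le\eta\text{ for all fast }p\quad\Longrightarrow\quad\|c^Tz^0\|_\infty\ge\eta.\tag{12}$$

***Lemma 3:*** *There is a jet $z^*$ of outputs in $C^{\nu_j+s}[0,1]$ with the following property. For every $\tau\in(0,1]$ and every $c$ with $[c]_1=1$, there are $N\ge1$ and $h>0$ such that $\{|c^Tz^*|\le h\}$ is covered by at most $N$ intervals of total length at most $\tau/2$, and*
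$$h\ge\tau_*^\kappa/C,\qquad h^2(\tau/N)^3\ge\tau_*^{2\kappa+3}/C.\tag{13}$$

**Proof:** In both cases below, $\varepsilon\in(0,1]$ is a small constant independent of $c$ and $\tau$.

***Case 1: critical.*** Take $z^*=z^0+\varepsilon W$. For $\rho=2^{-L}$ and $h=\varepsilon\eta\rho^\kappa$, we claim that $\{|c^Tz^*|\le h\}$ meets at most $C_3L^4$ level-$L$ cells, for some $C_3\ge2$.

If $[c]_\rho\ge\eta\rho^\kappa$, this follows from Lemma 2 with $\pi=c^Tz^0/\varepsilon$.

Otherwise $|c_p|<\eta\rho^{\kappa-w_p}$ for every $p$, so (12) applies. We also have $2^{l\kappa}[c]_{2^{-l}}\le1$ for $l\le L$. For weights at least $\kappa$ this follows from $[c]_1=1$, and for smaller weights it follows from the bound on $|c_p|$. By (6) and (7),
$$\|c^TW^L\|_{C^\kappa}\le C,\qquad |c^T(W-W^L)|\le C_1\eta\rho^\kappa.$$
Choose $\varepsilon$ so that $\varepsilon C\le\eta\theta_\kappa$. After division by $\|c^Tz^0\|_\infty$, Lemma 1 proves the claim.

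Now take the least $L\ge1$ with $C_3L^42^{-L}\le\tau/2$, and set $N=C_3L^4$. Then $L\le C(1+\log(1/\tau))$, and minimality gives
$$\rho\ge\tau/(4C_3L^4)\ge\tau_*/C.$$
Since $\tau/N\ge2\rho$, (13) follows.

***Case 2: regular.*** We repeat a truncated pattern at all scales, with decreasing amplitude. Put $\vartheta=1/(2\kappa+3)$. Fix $L$ so large that $b=2^L$ satisfies $C_2L^4\le b^\vartheta$. Constants may now depend on $b$.

Let $\rho_q=b^{-q}$ for $q\ge0$. On each cell $[k\rho_q,(k+1)\rho_q]$, define
$$(Y_q)_p(t)=\rho_q^{w_p+1/2}\,W_p^L(t/\rho_q-k),$$
and set
$$z^*=z^0+\varepsilon\sum_{q\ge0}Y_q.$$
Each $Y_q$ is $\rho_q^{1/2}$ times a combination of blocks of levels $qL+1,\dots,qL+L$, with coefficients in $[-1,1]$. Thus (6) gives the required smoothness.

Introduce
$$a_q=\rho_q^{1/2}[c]_{\rho_q},\qquad \lambda_q=\max_{p\text{ fast}}|c_p|\rho_q^{w_p+1/2-\kappa},$$
where an empty maximum is zero. Fast weights lie between $1$ and $\kappa-1$, so
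$$b^{1/2}\lambda_q\le\lambda_{q+1}\le b^\kappa\lambda_q,\qquad \lambda_q\le a_q\rho_q^{-\kappa}\le\rho_q^{1/2}+\lambda_q.\tag{14}$$
Also $a_{q+1}\le a_q/2$. By (6) and (7),
$$\|c^TY_q\|_{C^\kappa}\le Ca_q\rho_q^{-\kappa},\qquad \sum_{q'\ge q}|c^TY_{q'}|\le2C_1a_q.\tag{15}$$

Let $q_0$ be the first $q$ with $\lambda_q\ge\eta$, allowing $q_0=\infty$. Define the decreasing thresholds
$$h_q=\varepsilon\max(a_q,\eta\rho_q^\kappa).$$
Let $N_q$ count the cells of length $\rho_q$ that meet $\{|c^Tz^*|\le h_q\}$. Clearly $N_0\le1$.

Suppose $1\le q\le q_0$. Then $\lambda_0<\eta$, so (12) applies. By (14) and (15),
$$\Big\|\sum_{q'<q}c^TY_{q'}\Big\|_{C^\kappa}\le C\sum_{q'<q}(\rho_{q'}^{1/2}+\lambda_{q'})\le C.$$
The last step holds because the $\lambda_{q'}$ are zero or grow geometrically, and stay below $\eta$. Moreover, $a_q\le(1+b^\kappa)\rho_q^\kappa$. Both $h_q$ and the tail in (15) are therefore at most $C\rho_q^\kappa$. For small $\varepsilon$, Lemma 1 gives $N_q\le C_3$, with $C_3\ge1$.

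Suppose next that $q\ge q_0$, so that $h_{q+1}=\varepsilon a_{q+1}$. On a cell of length $\rho_q$, the curve $z^0$ and all $Y_{q'}$ with $q'<q$ are polynomials of degree at most $D$. Rescale that cell to $[0,1]$, and put $c'_p=c_p\rho_q^{w_p+1/2}$. Then $a_{q+1}\le[c']_{1/b}$. By (7) and (15), some polynomial $\pi$ of degree at most $D$ satisfies
$$|c^Tz^*/\varepsilon-\pi-c'^TW|\le3C_1[c']_{1/b}.$$
Every point of the cell with $|c^Tz^*|\le h_{q+1}$ therefore lies in the set (8) for $(c',\pi)$. Lemma 2 and $h_{q+1}\le h_q$ give $N_{q+1}\le b^\vartheta N_q$.

Put $j=\max(q-q_0,0)$ and $\bar N_q=C_3b^{\vartheta j}$. The two ranges of $q$, together with (14), give
$$N_q\le\bar N_q,\qquad h_q\ge\varepsilon\eta\rho_q^\kappa b^{j/2}\ge\rho_q^\kappa\bar N_q^{\kappa+3/2}/C.$$
Take the least $q$ with $\bar N_q\rho_q\le\tau/2$. It exists because $\vartheta<1$, and it is positive. By minimality, $\bar N_q\rho_q\ge\tau/(2b)$. With $N=\bar N_q$ and $h=h_q$, we obtain $h\ge\tau^\kappa N^{3/2}/C$, which implies (13). ∎

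## III. EXCITATION ANALYSIS

Assumptions 1 and 2 are in force throughout. The first theorem places no restriction on how $u$ is generated. The controller may even know the plant and the switching signal in advance.

***Theorem 1.*** *Let subsystem $i$ be active only on one interval $J\subset[0,1]$ of length $\tau$. Suppose that $u\in W^{s,\infty}(J)$ and that $x,u,\dots,u^{(s)}$ are bounded by $R>0$ on $J$. Then*
$$\mu_i\le CR^2\tau^{2\kappa+1},\qquad \gamma_i\le CR^2\tau^{2\kappa+3}.\tag{16}$$
*Moreover, for any $\delta>0$, the same signals $(x,u,\sigma)$ are produced by another matched plant, with an input disturbance bounded by $\delta$, whose parameter $K_{xi}$ differs by $\delta\tau^{-\kappa}/(CR)$. Every estimator errs by at least half this amount on one of the two plants.*

**Proof:** On $J$, the state follows the reference model with input $K_{ri}^{-T}(u-K_{xi}^Tx)$. By (1), this input and its first $s$ derivatives are bounded by $CR$. Each of the $\kappa+1$ slow entries of $Sx$ therefore has its $\kappa$th derivative bounded by $CR$.

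Some nonzero combination of these entries has vanishing derivatives of orders $0,\dots,\kappa-1$ at the left endpoint of $J$, since this imposes only $\kappa$ linear conditions. Taylor's theorem gives a unit vector $c$ with
$$|c^Tx|\le CR\tau^\kappa\quad\text{on }J.$$
The filter starts from zero, so $|c^Tx_{fi}|\le CR\tau^{\kappa+1}$. Integration proves (16).

Let $v\in\mathbf R^m$ be a unit vector and put $\lambda=\delta/(CR\tau^\kappa)$. Replacing $K_{xi}$ by $K_{xi}+\lambda cv^T$ replaces $A_i$ by $A_i-\lambda B_ivc^T$. The input disturbance $\lambda\mathfrak I_i\,vc^Tx$ cancels this change and is bounded by $\delta$. ∎

***Remark 1:*** If $s\ge n-2$, then $\kappa=n-1$. Exact tracking of a fixed smooth reference, such as a multisine, therefore cannot guarantee more than $\mu_i\sim\tau^{2n-1}$ and $\gamma_i\sim\tau^{2n+1}$.

***Theorem 2.*** *There is a trajectory $x^*$ of the reference model on $[0,1]$, with input in $C^s$, that has the following property. Let $0<\tau\le1$, and let $x$ be continuous with $\|x-x^*\|\le\tau_*^\kappa/C$ on $[0,1]$. Then, for every switching signal and every $i$ with $\tau_i\ge\tau$,*
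$$\mu_i\ge\tau\,\tau_*^{2\kappa}/C,\qquad \gamma_i\ge\tau_*^{2\kappa+3}/C.\tag{17}$$
*In particular, $x=x^*$ satisfies (17) for all $\tau$ simultaneously.*

**Proof:** Take $x^*=S^{-1}z^*$. Fix $c$ with $[c]_1=1$, take $N$ and $h$ from Lemma 3, and put $f=c^TSx$. By (13), the constant in the hypothesis can be chosen so that $|f-c^Tz^*|\le h/2$.

The complement of the cover in Lemma 3 consists of at most $2N$ intervals. On each of them, $f$ has constant sign and $|f|\ge h/2$. Together they contain active time at least $\tau/2$. Hence
$$\int_0^1\mathfrak I_if^2\,dt\ge h^2\tau/8.\tag{18}$$

One of these intervals contains active time at least $\ell=\tau/(4N)$. Parametrize its first $\ell$ units of active time by $\theta\in[0,\ell]$. The filter is frozen between activations, so $\zeta=c^TSx_{fi}$ is absolutely continuous in $\theta$ and satisfies $\zeta'+k_f\zeta=f$.

Multiply this equation by $\psi=\theta(\ell-\theta)$ and integrate by parts:
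$$\frac{h\ell^3}{12}\le\Big|\int_0^\ell\psi f\,d\theta\Big|=\Big|\int_0^\ell(k_f\psi-\psi')\zeta\,d\theta\Big|\le C\ell^{3/2}\|\zeta\|_{L^2(0,\ell)}.$$
It follows that
$$\int_0^1\mathfrak I_i\zeta^2\,dt\ge h^2\ell^3/C.\tag{19}$$
Insert (13) into (18) and (19). Since $c$ is arbitrary and $S$ is invertible, (17) follows. ∎

***Corollary 1.*** *Let $x(t_0)=x_m(t_0)$ and $\sum_i\|\tilde K_i(t_0)\|^2\le\Theta^2$. There is a reference $r^*\in C^s[t_0,1]$, depending only on the reference model, $s$, $t_0$ and $x(t_0)$, with the following property. If*
$$g\ge C\Theta^2\tau_*^{-2\kappa},$$
*then the adaptive loop (2)–(3) satisfies (17) for every switching signal and every $i$ with $\tau_i\ge\tau$. On $[t_0,1]$, the state and control have bounds independent of $\tau$, $g$ and $\sigma$. The same holds for the piecewise constant reference obtained by sampling and holding $r^*$ with a sufficiently short period, depending on $\tau$.*

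**Proof:** Extend the outputs of $z^*$ to $[t_0,0]$ by Hermite interpolation. Match the jet $Sx(t_0)$ at $t_0$, and match the derivatives up to order $\nu_j+s$ at $0$. This defines $r^*$ and gives $x_m=x^*$ on $[0,1]$.

As in [1], the function
$$V=e^TPe+g^{-1}\sum_i\|\tilde K_i\|^2$$
is nonincreasing along (3) for every $\sigma$. Since $V(t_0)\le\Theta^2/g$,
$$\|e\|^2\le\frac{\Theta^2}{g\lambda_{\min}(P)},\qquad \|\tilde K_i\|\le\Theta.$$
These inequalities bound $x$ and $u$. They also place $x$ within half the tolerance of Theorem 2.

The sampled references converge uniformly to $r^*$, and their model trajectories converge uniformly as well. A short enough period keeps this additional error within the other half of the tolerance. ∎

For $s=0$, Theorem 1 and Corollary 1 show that the architecture of [1], with a suitable reference and gain, attains the best exponent available to any controller with bounded state and input. For $s\ge1$, the corollary does not bound the derivatives of the adaptive control, so the matching statement concerns exact tracking.

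The last theorem shows that the distinction between the two cases is necessary.

***Theorem 3.*** *In the critical case, let $x$ be any fixed trajectory of the reference model on $[0,1]$ with input in $W^{s,\infty}$. There are level-$l$ cells $J_l$ such that the values $\mu^{(l)},\gamma^{(l)}$ of (4), for a subsystem active only on $J_l$, satisfy*
$$\sum_l2^{(2\kappa+1)l}\mu^{(l)}<\infty,\qquad \sum_l2^{(2\kappa+3)l}\gamma^{(l)}<\infty.\tag{20}$$
*Consequently, no such trajectory guarantees that $\gamma_i$ is at least a positive multiple of $\tau^{2\kappa+3}/(1+\log(1/\tau))$ for all $\tau$ and all switching signals with $\tau_i\ge\tau$.*

**Proof:** Let $X$ consist of the first $\kappa+2$ entries of $Sx$. Criticality implies that $U=X^{(\kappa)}$ is bounded. Let $U_l$ be the function that equals the mean of $U$ on each level-$l$ cell, and put $\Delta_k=U_{k+1}-U_k$. The $\Delta_k$ are orthogonal in $L^2$. By Young's inequality, the sequence
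$$b_l=\sum_{k\ge l}2^{l-k}\|\Delta_k\|_{L^2}$$
is square summable.

On each level-$l$ cell, take the polynomial whose $\kappa$th derivative is $U_l$ and whose lower derivatives agree with those of $X$ at the left endpoint. Subtract it from $X$, and call the remainder $E_l$.

Within each cell, $E_l^{(\kappa-1)}$ is the primitive of $\sum_{k\ge l}\Delta_k$. The primitive of $\Delta_k$ vanishes at every level-$k$ grid point, so its $L^2$ norm is at most $2^{-k}\|\Delta_k\|_{L^2}$. Integrating $\kappa-1$ more times within each cell gives
$$\|E_l\|_{L^2(0,1)}\le2^{-\kappa l}b_l.$$
One of the $2^l$ cells, denoted $J_l$, therefore satisfies
$$\|E_l\|_{L^2(J_l)}^2\le2^{-(2\kappa+1)l}b_l^2.$$

The subtracted polynomial has $\kappa+1$ coefficient vectors in $\mathbf R^{\kappa+2}$, so some unit vector annihilates it. Hence $\mu^{(l)}\le C2^{-(2\kappa+1)l}b_l^2$. Applying Cauchy–Schwarz in (2) gives $\gamma^{(l)}\le2^{-2l}\mu^{(l)}$. This proves (20). The final assertion follows because $\sum_l1/l$ diverges. ∎

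***Remark 2:*** The exact power of the logarithm in the critical case is not determined here. Theorem 3 does not cover trajectories that react to $\sigma$ or are redesigned for each $\tau$. The reference in Theorem 2 comes from a probabilistic existence argument, and its constants have not been optimized.

## IV. EXAMPLES

The table evaluates (5) for bounded inputs ($s=0$). Its last two columns give the exponent of $\tau$ in the best guaranteed degree of IIE. A smaller exponent means more excitation as $\tau\to0$.

| Controllability indices | $n$ | $\kappa$ | Case | Optimal exponent | Fixed smooth reference |
|---|---|---|---|---|---|
| $(2)$ | 2 | 1 | regular | 5 | 5 |
| $(3)$ | 3 | 1 | critical | 5 | 7 |
| $(4)$ | 4 | 2 | regular | 7 | 9 |
| $(10)$ | 10 | 5 | regular | 13 | 21 |
| $(2,2,2)$ | 6 | 2 | regular | 7 | 13 |
| $(2,2,2,2,2,2)$ | 12 | 2 | critical | 7 | 25 |

The first row contains the example simulated in [1], where a suitable smooth reference already has the optimal exponent. The gap opens at $n=3$. For a fully actuated linear mechanical system with $m\ge3$ degrees of freedom, all indices equal two. The optimal exponent is then $7$ for every such $m$, while the best exponent for a fixed smooth reference is $4m+1$.

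## REFERENCES

[1] P. Patel, S. Basu Roy, and S. Bhasin, "MRAC with memory for switched linear systems," arXiv:2301.12285, 2023.

[2] P. Patel, S. Basu Roy, and S. Bhasin, "Online adaptive identification of switched affine systems using a two-tier filter architecture with memory," arXiv:2204.03338, 2022.

[3] Q. Sang and G. Tao, "Adaptive control of piecewise linear systems: The state tracking case," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[4] S. Kersting and M. Buss, "Direct and indirect model reference adaptive control for multivariable piecewise affine systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[5] J. Sereno and E. A. Hernandez-Vargas, "A mode-wise adaptive observer for autonomous switched nonlinear systems," arXiv:2608.18251, 2026.

[6] J. Wang, S. Baldi, and H. J. van Waarde, "Data-driven robust model reference adaptive control with parameter convergence," arXiv:2606.07911, 2026.

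[7] S. Boyd and S. S. Sastry, "Necessary and sufficient conditions for parameter convergence in adaptive control," *Automatica*, vol. 22, 1986.

[8] F. L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *Algebra i Analiz*, vol. 5, 1993.

[9] D. Y. Kleinbock and G. A. Margulis, "Flows on homogeneous spaces and Diophantine approximation on manifolds," *Ann. of Math.*, vol. 148, 1998.

[10] T. I. Seidman, "How violent are fast controls?" *Math. Control Signals Systems*, vol. 1, 1988.

[11] E. Trélat and E. Zuazua, "Two-term small-time spectral expansions for controllability Gramians," arXiv:2609.37077, 2026.

[12] L. Galeati and M. Gubinelli, "Prevalence of $\rho$-irregularity and related properties," arXiv:2004.00872, 2020.

[13] S. M. Berman, "Local nondeterminism and local times of Gaussian processes," *Indiana Univ. Math. J.*, vol. 23, 1973.

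[14] R. Z. Khas'minskii, "On positive solutions of the equation $\mathfrak Au+Vu=0$," *Theory Probab. Appl.*, vol. 4, 1959.

[15] P. Shmerkin and V. Suomala, "Sets which are not tube null and intersection properties of random measures," *J. London Math. Soc.*, vol. 91, 2015.

[16] J. R. Dorronsoro, "A characterization of potential spaces," *Proc. Amer. Math. Soc.*, vol. 95, 1985.

[17] P. Brunovský, "A classification of linear controllable systems," *Kybernetika*, vol. 6, 1970.

[18] C. de Boor, *A Practical Guide to Splines*. Springer, 1978.
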